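\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\dS}{d_{\mathcal S}}
\newcommand{\dW}{d_{\mathcal W}}
\newcommand{\eH}{\varepsilon_{\mathcal H}}
\newcommand{\eD}{e_{\mathcal D}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\SubOpt}{\mathrm{SubOpt}}
\newcommand{\CI}{\mathrm{CI}}

\title{\bf A Short Proof of the Suboptimality Bounds for Transportable Offline Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A policy for a target domain can sometimes be learned from confounded data logged in two other domains, each of which shares one mechanism with the target. Liao, Ren and Yang (2026) proved suboptimality bounds for two pessimistic algorithms of this kind, CAT-CCB for contextual bandits and CAT-CMDP for Markov decision processes. We give simpler proofs of these bounds. For CAT-CMDP, we condition on the observed features, so that the minimax confidence sets and the ridge ellipsoids both become statements about in-sample error. The same two elementary net bounds then handle both sources. They replace critical radii, fast-rate theory for minimax estimators, self-normalized martingales and covariance concentration. The proof allows unbounded states and slightly improves the dependence on the feature rank. For CAT-CCB, one telescoping identity covers all four bandit models and removes the need for identification lemmas.
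\end{abstract}

\section{Introduction}

Offline reinforcement learning (RL) becomes harder when latent variables influenced the logged actions, and harder still when the logs come from environments other than the one of interest. \citet{LRY}, henceforth LRY, treat the two problems together. One source domain reveals, through instrumental variables, how outcomes respond to the action and a side observation $W$. A second reveals the target law of $W$. Their algorithms build a confidence set for each part and maximize the worst-case policy value. Their analysis culminates in a finite-sample bound for episodic Markov decision processes (MDPs), Theorem 7.5, which is our main subject. We also reprove its bandit counterparts, Theorems 7.2--7.4.

\paragraph{Key Challenges.}
First, the confidence sets for the bridge functions are level sets of a saddle-point loss. LRY control them with a fast-rate theorem of \citet{Uehara21} and critical-radius estimates of \citet{Dikkala}.

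Second, the ellipsoid for the law of $W$ is defined by an empirical covariance. Its width is needed under the population law, with no lower bound on eigenvalues. Here LRY use two covariance theorems of \citet{Chang} and a matrix martingale inequality of \citet{Kakade}.

Third, in the bandit models the error passes through a chain of integral equations. LRY identify the exact solution of each chain and expand the error around it.

\paragraph{Our Contributions.}
\begin{itemize}
\item \textit{One argument for both sources:} Given the features, noise affects either confidence set only through its projection on a low-dimensional subspace of $\R^n$. One union bound controls this projection, and another converts in-sample error to population error (Lemma~\ref{lem:net}). The MDP theorem needs no other concentration result, and none of the results cited above.
\item \textit{A slightly stronger MDP bound:} One factor $r\{r+\log(H/\delta)\}$ is reduced to the feature rank $r$. Moreover, LRY's proof treats the next state as bounded, although their dynamics are Gaussian. We derive the necessary tail bound from the model.
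\item \textit{One identity for four bandit models:} A weighted sum of the moment equations telescopes to the policy value minus a constant. Any two hypotheses can therefore be compared directly.
\end{itemize}

\subsection{Related Works}

{\noindent\bf Pessimism with instrumental variables.}
The models, algorithms and theorems considered here are due to LRY, and we know of no other proof of their MDP theorem. The algorithms follow the pessimism principle \citep{Jin,UeharaSun}. Level sets of a minimax loss were used as confidence sets by \citet{Yu} for MDPs with Gaussian transitions, and by \citet{Chen} for bandits. Lemma~\ref{lem:quad} is a compact form of the quadratic estimate underlying \citet{Dikkala} and \citet{Chen}. Lemma~\ref{lem:value} is the simulation lemma \citep{KS} followed by a change of measure, as in LRY.

\vspace{0.2cm}
{\noindent\bf In-sample analysis of regression.}
Our tools are classical, and the contribution is to show that they suffice. Projection on the span of the instruments is the idea of two-stage least squares. Lemma~\ref{lem:net}(i) is the usual net bound for a random matrix \citep[\S4.4]{Vershynin}. Following a fixed-design bound by a norm comparison for truncated functions is the method of \citet[Chapter 11]{Gyorfi}. \citet{Mendelson} stressed that only the easy side of this comparison is needed, and \citet{ZT} also obtain that side from an exponential moment and a net.

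\subsection{Preliminaries}

\paragraph{Notations.}
We write $\|\cdot\|$ for Euclidean and operator norms, and $\|f\|_2$ for the population $L^2$ norm. For a sample of size $n$, $\E_n$ is the empirical mean and $\|f\|_n^2=\E_nf^2$. The symbol $\lesssim$ hides a constant, which is universal unless a theorem states otherwise. A random vector $\nu$ is \emph{$\sigma$-sub-Gaussian given $\V$} if $\E[e^{v^\top\nu}\mid\V]\le e^{\sigma^2\|v\|^2/2}$ for all $v$. We take suprema to be measurable and optimal policies to exist.

\paragraph{Standard facts.}
The MDP proof uses the following textbook facts.
\begin{itemize}
\item[(F1)] A Euclidean ball of radius $B$ and dimension at most $r$ has an $\epsilon$-net of size at most $(1+2B/\epsilon)^r$. The norm of a bilinear form is at most twice its maximum over $\frac14$-nets of the two unit balls.
\item[(F2)] If $\|y\|\le B$, then $y-\E[y\mid\V]$ is $B$-sub-Gaussian given $\V$ (Hoeffding's lemma). A sum of $\sigma$- and $\sigma'$-sub-Gaussian vectors is $(\sigma+\sigma')$-sub-Gaussian (H\"older's inequality).
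\item[(F3)] The $L^1$ distance between $\mathcal N(\mu,\sigma^2\mathbf I)$ and $\mathcal N(\mu',\sigma^2\mathbf I)$ is at most $\min\{2,\|\mu-\mu'\|/\sigma\}$ (Pinsker's inequality).
\end{itemize}

\paragraph{Critical radius.}
This notion is needed only for the bandit theorem with general function classes. Let $\mathcal R(\mathcal F)=\E\sup_{f\in\mathcal F}\frac1n\sum_j s_jf(x_j)$, with i.i.d.\ data $x_j$ and independent random signs $s_j$. Suppose $\mathcal F$ is bounded by $b$ and star-shaped about $0$. Its critical radius $\bar\eta$ is the infimum of those $\varrho>0$ for which $\mathcal R(\{f\in\mathcal F:\|f\|_2\le\varrho\})\le\varrho^2/b$. By rescaling, the left side is at most $\varrho\bar\eta/b$ for all $\varrho>\bar\eta$.

\subsection{Roadmap}
We describe the bandit models in \S\ref{sec:cb} and the MDP model in \S\ref{sec:mdp}, and state the theorems in \S\ref{sec:theory}. The bandit proof is in \S\ref{app:cb}. The MDP proof consists of \S\ref{app:id}, Lemma~\ref{lem:quad}, \S\ref{app:mdp} and \S\ref{app:lem}.

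\section{Contextual Bandits}\label{sec:cb}

\subsection{Problem Setting}
Each round has a context $X$, an action $A$, a side observation $W$ and a reward $Y$. The confounded models also have auxiliary variables $Z_1,Z_2$. Superscripts $(1)$, $(2)$ and $*$ indicate the two sources and the target. Put
\[
g^*(a,x)=\E^*[Y\mid X=x,\mathrm{do}(A=a)],\qquad
v(g,\pi)=\int g(a,x)\,\pi(\mathrm da\mid x)\,p^*(\mathrm dx).
\]
Let $\pi^*$ maximize $v(g^*,\cdot)$ over a class $\Pi$, and let $\SubOpt(\pi)=v(g^*,\pi^*)-v(g^*,\pi)$.

A hypothesis is a tuple $h=(h_1,\dots,h_K)\in\mathcal H$, whose last entry $h_K=g$ is a candidate for $g^*$. It is tested by the conditional moments $\mathcal T_kh=\E[\rho_k(h)\mid\V_k]$. The first is taken in source 1, with $\rho_1(h)=h_1(W,A,X)-Y$. The others are taken in source 2 and are listed below, where $A'$ is an independently drawn pseudo-action. The first two models are the unconfounded ones.
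\begin{center}
\begin{tabular}{lllll}
\toprule
Model & $\V_1$ & $k$ & $\rho_k(h)$ & $\V_k$\\
\midrule
CB-Neg & $(W,A,X)$ & 2 & $g(A',X)-h_1(W,A',X)$ & $(A',X)$\\
CB-Med & $(W,A,X)$ & 2 & $g(A,X)-h_1(W,A,X)$ & $(A,X)$\\
CCB-Neg & $(Z_1,Z_2)$ & 2 & $g(A',X)-h_1(W,A',X)$ & $(A',X)$\\
CCB-Med & $(Z_1,Z_2)$ & 2 & $h_2(Z_2,A,X)-h_1(W,A,X)$ & $(Z_1,A,X)$\\
 & & 3 & $g(A',X)-h_2(Z_2,A',X)$ & $(A',X)$\\
\bottomrule
\end{tabular}
\end{center}
Of LRY's causal assumptions we use only one: in CCB-Med, $Z_2\indep(Z_1,A)\mid X$. Expectations and norms for equation $k$ refer to the law $\mu_k$ of its variables, or to an i.i.d.\ sample of size $n_k$ from $\mu_k$.

\subsection{CAT Algorithm}
Given test classes $\Theta_k$ of functions of $\V_k$, star-shaped about $0$, define
\[
\mathcal L_k(h)=\sup_{\theta\in\Theta_k}\E_n\big[\rho_k(h)\theta-\tfrac12\theta^2\big],\qquad
\mathcal L=\sum_{k=1}^K\mathcal L_k,\qquad
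\CI=\big\{h\in\mathcal H:\mathcal L(h)\le\inf_{\mathcal H}\mathcal L+\eD\big\}.
\]
CAT-CCB outputs a policy $\widehat\pi\in\Pi$ maximizing $\inf_{h\in\CI}v(h_K,\pi)$.

\section{Confounded Markov Decision Processes}\label{sec:mdp}

\subsection{Problem Setting}
Step $h\in[H]$ has a state $S_h\in\R^{\dS}$, an instrument $Z_h$, an action $A_h$, a negative outcome $W_h\in\R^{\dW}$, a reward $R_h$ and a latent confounder $U_h$. We collect the outcomes in $Y_h=(R_h,S_{h+1})$, with coordinates $i=0,\dots,\dS$. The target MDP draws $Y_h$ from its target law given $S_h$ and $\mathrm{do}(A_h)$. Let $J(\pi)$ be the expected total reward from a given initial law. Let $\pi^*$ maximize $J$ over a class $\Pi$ of Markov policies, and put $\SubOpt(\pi)=J(\pi^*)-J(\pi)$. The two sources provide $K_1\ge2$ and $K_2\ge1$ i.i.d.\ trajectories.

\begin{assumption}[Causal structure and Gaussian dynamics]\label{as:model}
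For every $h\in[H]$:
\begin{itemize}
\item[(i)] In each domain, $Y_h=f_h(S_h,A_h,W_h)+\epsilon_h$, with $\epsilon_h\indep(A_h,W_h)\mid(S_h,U_h)$ and $W_h\indep(A_h,U_h)\mid S_h$.
\item[(ii)] $Z_h\indep U_h\mid S_h$ and $Z_h\indep\epsilon_h\mid(S_h,U_h)$.
\item[(iii)] Source 1 and the target have the same $f_h$ and the same law of $\epsilon_h$ given $S_h$.
\item[(iv)] In source 2 and the target, $W_h\mid S_h\sim\mathcal N(\M_h^{*\top}\phi(S_h),\sigma_w^2\mathbf I)$, where $\phi$ is known, $\|\phi(S_h)\|\le1$ and $\|\M_h^*\|\le m$.
\item[(v)] For all $(s,a)$, the target law of $S_{h+1}$ given $S_h=s$ and $\mathrm{do}(A_h=a)$ is Gaussian with covariance $\sigma_s^2\mathbf I$.
\end{itemize}
\end{assumption}
The invariances in (iii) and (iv) are those encoded by LRY's selection diagram. Define the bridge function $g_h^*=f_h+\E[\epsilon_h\mid S_h]$, which is common to source 1 and the target.

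\begin{assumption}[Linear function approximation]\label{as:lin}
Let $\psi(s,a,w)$ and $\omega(s,z)$ be known features in the unit ball of $\R^d$. Put $\mathcal G=\{\zeta^\top\psi:\|\zeta\|\le1\}$ and $\Theta=\{u^\top\omega:\|u\|\le1\}$. In source 1, for all $h$ and $i$:
\begin{itemize}
\item[(i)] $g^*_{h,i}\in\mathcal G$ and $|R_h|\le1$.
\item[(ii)] $\E[Y_{h,i}-g\mid S_h,Z_h]\in\Theta$ for every $g\in\mathcal G$.
\item[(iii)] $\|\E[\zeta^\top\psi\mid S_h,Z_h]\|_2\ge L\|\zeta^\top\psi\|_2$ for every $\zeta$, where $L>0$.
\end{itemize}
\end{assumption}
LRY use both parts of (i) in their proof, in the definition of the minimax estimator and in the analysis of the reward, so we list them explicitly. Part (iii) defines their stability constant. It follows from their IV completeness condition, since all norms on a finite-dimensional space are equivalent.

\begin{lemma}[Identification and tails]\label{lem:id}
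Under Assumptions~\ref{as:model} and \ref{as:lin},
\[
\E^*[Y_h\mid S_h=s,\mathrm{do}(A_h=a)]=\bar g_h^*(s,a):=\int g_h^*(s,a,w)\,p^*(\mathrm dw\mid s).
\]
In source 1, each $Y_{h,i}-g^*_{h,i}$ is centered and $\max\{2,\sigma_s\}$-sub-Gaussian given $(S_h,Z_h)$.
\end{lemma}
\begin{proof}See \S\ref{app:id}.\end{proof}

\subsection{CAT Algorithm for Confounded MDPs}
From source 1, form
\[
\mathcal L_{h,i}(g)=\sup_{\theta\in\Theta}\E_n\big[(Y_{h,i}-g)\theta-\tfrac12\theta^2\big],\qquad
\mathcal C_{h,i}=\big\{g\in\mathcal G:\mathcal L_{h,i}(g)\le\min_{\mathcal G}\mathcal L_{h,i}+\alpha\big\},
\]
where $\alpha=\alpha_1$ for $i=0$ and $\alpha=\alpha_2$ otherwise. From the observations $(\phi_j,w_j)$ of $(\phi(S_h),W_h)$ in source 2, form
\[
\Lambda_h=\lambda\mathbf I+\sum_j\phi_j\phi_j^\top,\qquad
\widetilde\M_h=\Lambda_h^{-1}\sum_j\phi_jw_j^\top,\qquad
\mathcal C_h^M=\big\{\M:\|\Lambda_h^{1/2}(\M-\widetilde\M_h)\|\le\alpha_3\big\}.
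\]
This is the ridge estimator in the normalization that LRY analyze. Let $\mathcal C$ be the product of all these sets. A model $\beta=(g_h,\M_h)_{h\le H}$ has mean outcomes
\[
\bar g_h^\beta(s,a)=\int g_h(s,a,w)\,\mathcal N(\M_h^\top\phi(s),\sigma_w^2\mathbf I)(\mathrm dw).
\]
Coordinate $0$ is its reward. The other coordinates form the mean of its Gaussian kernel $P_h^\beta$, of covariance $\sigma_s^2\mathbf I$. Write $J(\pi;\beta)$ for the value in this model. By Lemma~\ref{lem:id}, $\beta^*=(g_h^*,\M_h^*)_{h\le H}$ gives the target values. CAT-CMDP outputs a policy $\widehat\pi\in\Pi$ maximizing $\inf_{\beta\in\mathcal C}J(\pi;\beta)$.

\section{Theoretical Results}\label{sec:theory}

\subsection{Analysis for CAT-CCB}

\begin{assumption}[Function classes]\label{as:cb}
The following hold for all $k$.
\begin{itemize}
\item[(i)] Some $h^\circ\in\mathcal H$ satisfies $\sum_k\|\mathcal T_kh^\circ\|_2^2\le\eH^2$, and $h^\circ_K$ is within $\eH$ of $g^*$ in $L^2(p^*(x)\pi(a\mid x))$ for every $\pi\in\Pi$.
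\item[(ii)] $\inf_{\theta\in\Theta_k}\|\theta-\mathcal T_kh\|_2\le\varepsilon_\Theta$ for every $h\in\mathcal H$.
\item[(iii)] $|\rho_k(h)|\le L_\rho$ and $|\theta|\le L_\theta$ for every $h\in\mathcal H$ and $\theta\in\Theta_k$, where $L_\rho,L_\theta>0$.
\end{itemize}
\end{assumption}

Let $\bar\eta_k$ be the larger of the critical radii of $\Theta_k$ and $\{\rho_k(h)\theta:h\in\mathcal H,\theta\in\Theta_k\}$. For $\xi\in(0,1)$, take $\eta_k\ge C(\bar\eta_k+\sqrt{\log(1/\xi)/n_k})$, where $C=C(L_\rho,L_\theta)$ is a large constant, and put $\eta^2=\sum_k\eta_k^2$. Let $\mathcal E$ be the event that, for all $k$, $h\in\mathcal H$ and $\theta\in\Theta_k$,
\begin{equation}\label{eq:E}
|(\E_n-\E)[\rho_k(h)\theta]|\le\eta_k(L_\rho\|\theta\|_2+\eta_k),\qquad
|(\E_n-\E)[\theta^2]|\le\tfrac12(\|\theta\|_2^2+\eta_k^2).
\end{equation}

The weights in LRY's bounds all come from a single law $Q$. Draw $X\sim p^*$ and $A\sim\pi^*(\cdot\mid X)$, set $A'=A$, and then draw
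\begin{itemize}
\item $W\sim p^{(2)}(\cdot\mid X)$ in CB-Neg and CCB-Neg;
\item $W\sim p^{(2)}(\cdot\mid A,X)$ in CB-Med;
\item $Z_1\sim p^{(2)}(\cdot\mid X)$ and $(Z_2,W)\sim p^{(2)}(\cdot\mid Z_1,A,X)$ in CCB-Med.
\end{itemize}
The weights are square-integrable functions $b_k(\V_k)$, assumed to exist, such that
\begin{equation}\label{eq:b}
\E^{(1)}[b_1\mid W,A,X]=\frac{\mathrm dQ}{\mathrm d\mu_1}(W,A,X),\qquad
b_k=\frac{\mathrm dQ}{\mathrm d\mu_k}(\V_k)\quad(k\ge2).
\end{equation}
Each derivative is between the marginals of the displayed variables. These are LRY's formulas. As in their proof, the denominator $p^{(2)}(a,x)$ means the density of $(A',X)$ in an equation that uses the pseudo-action.

\begin{theorem}[Suboptimality for CAT-CCB; LRY, Theorems 7.2--7.4]\label{thm:cb}
In any of the four models, suppose Assumption~\ref{as:cb} holds and $\eD>2\eH^2+(2L_\rho^2+\frac54)\eta^2$. Then $\Pr(\mathcal E)\ge1-2K\xi$, and on $\mathcal E$,
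\[
\SubOpt(\widehat\pi)\le\big(5\varepsilon_\Theta+9\sqrt{\eD}\big)\sum_{k=1}^K\|b_k\|_2 .
\]
\end{theorem}
\begin{proof}See \S\ref{app:cb}.\end{proof}
The terms $\mathcal O(\eH)$ and $\mathcal O(\eta)$ in LRY's statement are absorbed in $\sqrt{\eD}$.

\subsection{Analysis for CAT-CMDP}

\begin{assumption}[Distribution shift]\label{as:cov}
Let $d_h$ be the target law of $(S_h,A_h)$ under $\pi^*$, and let $p_h^{(j)}$ be its law in source $j$. The following are finite:
\[
C_j^*=\max_h\E^{(j)}\bigg[\Big(\frac{\mathrm dd_h}{\mathrm dp_h^{(j)}}\Big)^2\bigg]\quad(j=1,2),\qquad
C_w=\sup_{h,s}\E^{(1)}\bigg[\Big(\frac{p^*(W_h\mid s)}{p^{(1)}(W_h\mid s)}\Big)^2\,\bigg|\,S_h=s\bigg].
\]
\end{assumption}

\begin{theorem}[Suboptimality for CAT-CMDP; LRY, Theorem 7.5]\label{thm:mdp}
Suppose Assumptions~\ref{as:model}, \ref{as:lin} and \ref{as:cov} hold. Let $\delta\in(0,1)$, and let $\lambda\ge c_0/(1+m)$ for a constant $c_0>0$. Put
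\[
r=\max_h\operatorname{rank}\E^{(2)}[\phi(S_h)\phi(S_h)^\top],\qquad \overline R=r\{r+\log(6H/\delta)\},
\]
\[
\alpha_1=\frac{C_1d}{K_1}\log\frac{HdK_1}{\delta},\qquad
\alpha_2=\frac{C_2d}{K_1}\log\frac{Hd\dS K_1}{\delta},\qquad
\alpha_3=C_3\sqrt{m+\dW+\overline R\log(1+K_2)},
\]
where $C_1,C_2\ge c(1+\sigma_s^2)$ and $C_3\ge c(\sigma_w+\sqrt{\lambda m})$ for a large universal constant $c$. With probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\SubOpt(\widehat\pi)\lesssim H^2\left(\sqrt{\frac{C_1^*C_wd\dS}{L^2K_1}\log\frac{Hd\dS K_1}{\delta}}
+\sqrt{C_2^*\,r\,\dS\,\frac{m+\dW+\overline R\log(1+K_2)}{K_2}}\right).
\end{equation}
The hidden constant depends only on $c_0,C_1,C_2,C_3,\sigma_s$ and $\sigma_w$.
\end{theorem}
\begin{proof}See \S\ref{app:mdp}.\end{proof}

LRY's bound is \eqref{eq:main} with the factor $r$ replaced by the larger $\overline R$. They too regard $\sigma_s$ and $\sigma_w$ as constants. Their statement leaves $\lambda$ unspecified. With $\lambda=1/(1+m)$, all our constants depend only on the two noise levels, so their thresholds and bound hold as printed. The constant $\lambda$ used in their proof is also covered. In that case $C_3$ has to absorb $\sqrt{\lambda m}$, and the same is true in their proof, where the squared radius contains the ridge bias $\lambda\|\M_h^*\|^2$.

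\section{Conclusion}
The guarantee for CAT-CMDP follows from a quadratic inequality, two net bounds and the simulation lemma. The saving comes from analyzing both confidence sets in the empirical norm and passing to the population norm only at the end. The same quadratic inequality, with a telescoping identity, gives the guarantees for CAT-CCB. Empirical-process theory is needed only to bound $\Pr(\mathcal E)$ for general bandit function classes.

\appendix

\section{Proof of Lemma~\ref{lem:id}}\label{app:id}
Drop the index $h$ and put $\bar\epsilon=\epsilon-\E[\epsilon\mid S]=Y-g^*$. Integrating out $U$ in Assumption~\ref{as:model}(i)--(ii) gives $W\indep\bar\epsilon\mid S$ and $Z\indep\bar\epsilon\mid S$. In the target, given $S=s$ and $\mathrm{do}(A=a)$,
\[
Y-\bar g^*(s,a)=\{g^*(s,a,W)-\bar g^*(s,a)\}+\bar\epsilon
\]
is therefore a sum of two independent centered vectors. This proves the formula for the mean.

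By Jensen's inequality, the first summand has moment generating function at least $1$. The state coordinates of the sum are $\mathcal N(0,\sigma_s^2\mathbf I)$, so those of $\bar\epsilon$ are $\sigma_s$-sub-Gaussian given $S$. The law of $\bar\epsilon$ given $S$ is the same in source 1, and further conditioning on $Z$ does not change it. The reward coordinate is centered and bounded by $2$, so (F2) applies to it. \qed

\section{Proof for the Convergence of CAT-CCB}\label{app:cb}

\subsection{The Minimax Loss}
The following deterministic lemma is used for both algorithms.

\begin{lemma}\label{lem:quad}
In an inner-product space, let $u$ be a vector and $\Theta$ a set containing $0$. Suppose $\Phi(0)=0$ and, for some $a,b\ge0$,
\[
\big|\Phi(\theta)-\langle u,\theta\rangle+\tfrac12\|\theta\|^2\big|\le\tfrac14\|\theta\|^2+a\|\theta\|+b\qquad\text{for all }\theta\in\Theta.
\]
Then $\ell=\sup_\Theta\Phi$ satisfies
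\[
0\le\ell\le(\|u\|+a)^2+b,\qquad \|u\|\le5\operatorname{dist}(u,\Theta)+4a+2\sqrt{\ell+b}.
\]
\end{lemma}
\begin{proof}
For $\theta\in\Theta$, put $y=\|\theta\|$ and $\epsilon=\|u-\theta\|$. Since $y^2-\epsilon y\le\langle u,\theta\rangle\le\|u\|y$,
\[
\tfrac14y^2-(\epsilon+a)y-b\le\Phi(\theta)\le(\|u\|+a)y-\tfrac14y^2+b.
\]
Maximizing the right side over $y$ bounds $\ell$. The left side is at most $\ell$, so $y\le4(\epsilon+a)+2\sqrt{\ell+b}$. Finally, $\|u\|\le y+\epsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cb}}

\paragraph{Telescoping.}
By \eqref{eq:b}, $\E[b_1\mathcal T_1h]=\E_Q[h_1]-\E^{(1)}[b_1Y]$. For $k\ge2$, the arguments of $\rho_k$ have the same conditional law given $\V_k$ under $Q$ as under $\mu_k$. For $k=2$ this is the definition of $Q$, and for $k=3$ it follows from $Z_2\indep(Z_1,A)\mid X$. Hence $\E[b_k\mathcal T_kh]=\E_Q[h_k-h_{k-1}]$. Summing gives
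\begin{equation}\label{eq:tel}
\sum_{k=1}^K\E[b_k\mathcal T_kh]=v(h_K,\pi^*)-\E^{(1)}[b_1Y]\qquad\text{for every }h\in\mathcal H.
\end{equation}
Suppose $h^\circ\in\CI$. Then $v(h^\circ_K,\widehat\pi)\ge\inf_{\CI}v(h_K,\widehat\pi)\ge\inf_{\CI}v(h_K,\pi^*)$. Assumption~\ref{as:cb}(i) and \eqref{eq:tel} yield
\begin{equation}\label{eq:cbdec}
\begin{aligned}
\SubOpt(\widehat\pi)&\le2\eH+\sup_{h\in\CI}\{v(h^\circ_K,\pi^*)-v(h_K,\pi^*)\}\\
&\le2\eH+\sup_{h\in\CI}\sum_k\|b_k\|_2\big(\eH+\|\mathcal T_kh\|_2\big).
\end{aligned}
\end{equation}

\paragraph{The confidence set.}
On $\mathcal E$, Lemma~\ref{lem:quad} applies to $\ell=\mathcal L_k(h)$ in $L^2(\mu_k)$, with $u=\mathcal T_kh$, $a=L_\rho\eta_k$ and $b=\frac54\eta_k^2$. Its first conclusion gives $\mathcal L\ge0$ and $\mathcal L(h^\circ)<\eD$. Thus $h^\circ\in\CI$, and $\mathcal L\le2\eD$ on $\CI$. Its second conclusion gives, for $h\in\CI$,
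\[
\|\mathcal T_kh\|_2\le5\varepsilon_\Theta+4\sqrt{\eD/2}+2\sqrt{3\eD}.
\]
Insert this in \eqref{eq:cbdec}. The stated bound follows because $\eH\le\sqrt{\eD/2}$ and $\|b_K\|_2\ge\E b_K=1$.

\paragraph{The probability of $\mathcal E$.}
This step is standard. We use Talagrand's inequality in the form of \citet[Theorem 2.1]{BBM}: if $|f|\le b$ and $\|f\|_2\le\varrho$ on $\mathcal F$, then with probability at least $1-2e^{-t}$,
\[
\sup_{f\in\mathcal F}|(\E_n-\E)f|\le4\mathcal R(\mathcal F)+\varrho\sqrt{2t/n}+3bt/n.
\]
We may assume $\xi\le1/4$. Fix $k$ and take $t=\log(5/\xi)$. Let $\mathcal F$ consist of all $\rho_k(h)\theta$ and $\theta^2$ with $h\in\mathcal H$, $\theta\in\Theta_k$ and $\|\theta\|_2\le\eta_k$. By the contraction inequality, squaring multiplies $\mathcal R$ by at most $2L_\theta$. So $\varrho\lesssim\eta_k$ and $\mathcal R(\mathcal F)\lesssim\eta_k\bar\eta_k$, with constants depending on $L_\rho,L_\theta$. For large $C$, the supremum is at most $\min\{\frac12,L_\rho\}\eta_k^2$. This proves \eqref{eq:E} when $\|\theta\|_2\le\eta_k$. For other $\theta$, apply the same bound to $\eta_k\theta/\|\theta\|_2\in\Theta_k$. A union bound over $k$ finishes the proof. \qed

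\medskip
One may also define $\bar\eta_k$ by empirical critical radii. With probability at least $1-4e^{-t}$, a population radius is at most a constant times the sum of its empirical version and $\sqrt{t/n}$ \citep[Theorem 4.2]{BBM}. The event $\mathcal E$ grows with $\eta_k$, and the total failure probability for each $k$ is at most $10e^{-t}=2\xi$.

\section{Proof for the Convergence of CAT-CMDP}\label{app:mdp}
We use three lemmas, proved in \S\ref{app:lem}. For a matrix $\M$, put
\[
\Delta_h^{\M}(s)=\min\big\{1,\|(\M-\M_h^*)^\top\phi(s)\|/\sigma_w\big\}.
\]

\begin{lemma}[Decomposition of suboptimality]\label{lem:value}
Suppose $\beta^*\in\mathcal C$. Suppose also that, for all $h,i$, every $g\in\mathcal C_{h,i}$ has $\|\E[g^*_{h,i}-g\mid S_h,Z_h]\|_2\le\varepsilon_1$ in source 1, and every $\M\in\mathcal C_h^M$ has $\|\Delta_h^{\M}\|_2\le\varepsilon_2$ in source 2. Then
\[
\SubOpt(\widehat\pi)\le H\Big(1+\frac H{\sigma_s}\Big)\sqrt{1+\dS}\,\Big(\frac{\sqrt{C_1^*C_w}}{L}\,\varepsilon_1+2\sqrt{C_2^*}\,\varepsilon_2\Big).
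\]
\end{lemma}

\begin{lemma}[Analysis of the bridge functions]\label{lem:bridge}
Take $n$ i.i.d.\ copies of $(\V,y)$, where $y\in\R^q$ and $y-\E[y\mid\V]$ is $\sigma$-sub-Gaussian given $\V$, with $\sigma\ge1$. Let $\Theta=\{u^\top\omega:\|u\|\le1\}$, where $\omega(\V)$ lies in the unit ball of $\R^d$. For $t>0$, put
\[
\theta_v=v^\top\E[y\mid\V],\qquad
\ell(v)=\sup_{\theta\in\Theta}\E_n\big[(v^\top y)\theta-\tfrac12\theta^2\big],\qquad
\gamma=\sigma^2\,\frac{d\log(1+n)+q+t}{n}.
\]
With probability at least $1-2e^{-t}$, every $v$ with $\|v\|\le2$ and $\theta_v\in\Theta$ satisfies $\|\theta_v\|_2^2\lesssim\ell(v)+\gamma$, and also $\ell(v)\lesssim\gamma$ if $\theta_v=0$.
\end{lemma}

\begin{lemma}[Analysis of the negative outcome]\label{lem:ridge}
Fix $h$ and $t>0$. Suppose $\alpha_3\ge\sqrt\lambda\,m+5\sigma_w\sqrt{r+\dW+t}$, and put $\tau=\alpha_3/\sigma_w$. With probability at least $1-2e^{-t}$, we have $\M_h^*\in\mathcal C_h^M$ and, in source 2,
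\[
\|\Delta_h^{\M}\|_2^2\le\frac r{K_2}\Big\{9\tau^2+2r\log\big(1+4K_2\tau/\sqrt\lambda\big)\Big\}\qquad\text{for all }\M\in\mathcal C_h^M.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:mdp}]
For each $h$ and $i$, apply Lemma~\ref{lem:bridge} in source 1 with $\V=(S_h,Z_h)$ and $y=(Y_{h,i},\psi)$. Take $t=\log(6H/\delta)$ for $i=0$, and $t=\log(6H\dS/\delta)$ otherwise. The vector $y$ is $(Y_{h,i}-g^*_{h,i},0)$ plus a vector of norm at most $\sqrt2$. By Lemma~\ref{lem:id} and (F2), we may take $\sigma=4+\sigma_s$.

A candidate $g=\zeta^\top\psi$ corresponds to $v=(1,-\zeta)$. For this $v$ we have $\ell(v)=\mathcal L_{h,i}(g)\ge0$ and $\theta_v=\E[g^*_{h,i}-g\mid\V]\in\Theta$. The threshold $\alpha$ of $\mathcal C_{h,i}$ exceeds a large multiple of $\gamma$, so $\mathcal L_{h,i}(g^*_{h,i})\le\alpha$. Hence $g^*_{h,i}\in\mathcal C_{h,i}$, and $\mathcal L_{h,i}\le2\alpha$ on this set. We may therefore take
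\[
\varepsilon_1^2\lesssim\alpha_1+\alpha_2 .
\]

For source 2, first let $r\ge1$. Then Lemma~\ref{lem:ridge} applies to each $h$ with $t=\log(6H/\delta)$. The choice of $\alpha_3$ gives $\tau^2\ge1+m\ge c_0/\lambda$ and $\tau^2\ge r^2\log(1+K_2)$. Using $\log(1+x^2)\le x$ for $x\ge0$,
\[
r\log\big(1+4K_2\tau/\sqrt\lambda\big)\le r\log(1+K_2)+2c_0^{-1/4}r\tau\lesssim\tau^2 .
\]
We may therefore take
\[
\varepsilon_2^2\lesssim r\tau^2/K_2.
\]
If $r=0$, then $\phi(S_h)=0$ almost surely in source 2. In that case $\varepsilon_2=0$, and $\M_h^*\in\mathcal C_h^M$ because $\alpha_3\ge\sqrt\lambda\,m$.

The failure probabilities add up to at most $\delta$. Lemma~\ref{lem:value} now gives \eqref{eq:main}.
\end{proof}

\paragraph{Linear classes in CAT-CCB.}
Lemma~\ref{lem:bridge} also gives LRY's bandit rate without critical radii. Suppose all classes are linear of dimension $\mathcal O(d)$, with bounded features and coefficients in Euclidean balls of constant radius. Let $\eH=\varepsilon_\Theta=0$ and $N=\min_kn_k$. After rescaling by constants, $\rho_k(h)=v^\top y$ with $\|v\|\le2$, where $y$ stacks the features in equation $k$, together with $Y$ when $k=1$. Take $\eD$ to be a large multiple of $\{d\log(1+N)+\log(1/\xi)\}/N$. With probability at least $1-2K\xi$, the lemma gives $h^\circ\in\CI$ and $\|\mathcal T_kh\|_2^2=\mathcal O(\eD)$ on $\CI$. By \eqref{eq:cbdec}, $\SubOpt(\widehat\pi)=\widetilde{\mathcal O}(\sqrt{d/N})\sum_k\|b_k\|_2$.

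\section{Proof of Lemmas in \S\ref{app:mdp}}\label{app:lem}

\subsection{Proof of Lemma~\ref{lem:value}}
Since $\beta^*\in\mathcal C$, we have $J(\widehat\pi)\ge\inf_{\mathcal C}J(\widehat\pi;\beta)\ge\inf_{\mathcal C}J(\pi^*;\beta)$. It is thus enough to bound $J(\pi^*)-J(\pi^*;\beta)$ for each $\beta\in\mathcal C$. Let $V_h$ be the value functions of $\pi^*$ in $\beta$, so that $|V_h|\le H$ and $V_{H+1}=0$. Telescope $V_h(S_h)$ along a target trajectory of $\pi^*$, and use the Bellman equation of $\beta$ and (F3):
\begin{align*}
J(\pi^*)-J(\pi^*;\beta)&=\sum_h\E_{d_h}\big[\bar g^*_{h,0}-\bar g^\beta_{h,0}+(P_h^{\beta^*}-P_h^\beta)V_{h+1}\big]\\
&\le\Big(1+\frac H{\sigma_s}\Big)\sum_h\E_{d_h}\|\bar g_h^*-\bar g_h^\beta\|.
\end{align*}
Since $\|g_h\|\le\sqrt{1+\dS}$ pointwise, (F3) also gives
\[
\|(\bar g_h^*-\bar g_h^\beta)(s,a)\|\le\int\|(g_h^*-g_h)(s,a,w)\|\,p^*(\mathrm dw\mid s)+2\sqrt{1+\dS}\,\Delta_h^{\M_h}(s).
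\]
As $W_h\indep A_h\mid S_h$, the density of $d_h(s,a)p^*(w\mid s)$ with respect to source 1 has second moment at most $C_1^*C_w$. By Cauchy--Schwarz and Assumption~\ref{as:lin}(iii), the integral has $d_h$-mean at most $\sqrt{C_1^*C_w(1+\dS)}\,\varepsilon_1/L$. Likewise, $\E_{d_h}\Delta_h^{\M_h}\le\sqrt{C_2^*}\,\varepsilon_2$. \qed

\subsection{Two Net Bounds}

\begin{lemma}\label{lem:net}
Take $n$ i.i.d.\ copies of $(\V,\nu)$, where $\nu\in\R^q$ is $\sigma$-sub-Gaussian given $\V$. Let $x=x(\V)$ lie almost surely in the unit ball of a fixed subspace $F$ of dimension at most $r$. For $t,B>0$, each of the following holds with probability at least $1-e^{-t}$.
\begin{itemize}
\item[(i)] For all $u$ and $v$,
\[
|\E_n[(u^\top x)(v^\top\nu)]|\le5\sigma\sqrt{(r+q+t)/n}\;\|u^\top x\|_n\|v\|.
\]
\item[(ii)] For all $\|u\|\le B$,
\[
\E\min\{1,(u^\top x)^2\}\le2\|u^\top x\|_n^2+\tfrac2n\{r\log(1+2nB)+t+3\}.
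\]
\end{itemize}
\end{lemma}
\begin{proof}
(i) Condition on $\V_1,\dots,\V_n$. The vectors $f=(u^\top x_j)_{j\le n}$ form a subspace of $\R^n$ of dimension at most $r$. For fixed $\|f\|,\|v\|\le1$, the sum $\sum_jf_jv^\top\nu_j$ is $\sigma$-sub-Gaussian. By (F1), a product of $\frac14$-nets needs at most $9^{r+q}$ pairs $(f,v)$. With probability at least $1-e^{-t}$, the sum is at most $\sigma\sqrt{2\{(r+q)\log9+t\}}$ on all of them. The norm of this bilinear form is then at most $5\sigma\sqrt{r+q+t}$. Finally, $\|f\|=\sqrt n\,\|u^\top x\|_n$.

(ii) By projection we may take $u\in F$. Put $f_u=\min\{1,(u^\top x)^2\}$ and $G(u)=\frac n2\E f_u-n\E_nf_u$. Since $e^{-z}\le1-z/2$ on $[0,1]$, we have $\E e^{-f_u}\le e^{-\E f_u/2}$, and so $\E e^{G(u)}\le1$. By Markov's inequality and (F1), with probability at least $1-e^{-t}$ we have $G\le r\log(1+2nB)+t$ on a $\frac1n$-net of the ball of radius $B$. The function $G$ is $3n$-Lipschitz, so passing to the whole ball adds at most $3$. Now use $f_u\le(u^\top x)^2$.
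\end{proof}

\subsection{Proof of Lemma~\ref{lem:bridge}}
Apply Lemma~\ref{lem:net} with $x=\omega$, $\nu=y-\E[y\mid\V]$, $r=d$ and $B=1$. We have $v^\top y=\theta_v+v^\top\nu$. By part (i), the objective defining $\ell(v)$ differs from $\E_n[\theta_v\theta]-\frac12\|\theta\|_n^2$ by at most $a\|\theta\|_n$, where $a=10\sigma\sqrt{(d+q+t)/n}$. Lemma~\ref{lem:quad}, in the empirical inner product and with $b=0$, gives
\[
\ell(v)\le(\|\theta_v\|_n+a)^2,\qquad\|\theta_v\|_n\le4a+2\sqrt{\ell(v)}.
\]
(The almost-sure identities $\theta_v=u^\top\omega$ form a finite-dimensional linear family, so they hold simultaneously on the sample.) Since $a^2\lesssim\gamma$, the first inequality settles the case $\theta_v=0$. Since $\theta_v\in\Theta$ is bounded by $1$, part (ii) turns the second into $\|\theta_v\|_2^2\lesssim\ell(v)+\gamma$. \qed

\subsection{Proof of Lemma~\ref{lem:ridge}}
Drop the index $h$ and put $n=K_2$. Apply Lemma~\ref{lem:net} with $x=\phi(S)$, $\nu=W-\M^{*\top}\phi(S)$, $F=\operatorname{range}\E[\phi\phi^\top]$ and $B=2\tau/\sqrt\lambda$. By definition,
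\[
\|\Lambda^{1/2}u\|^2=n\|u^\top\phi\|_n^2+\lambda\|u\|^2,\qquad
\Lambda(\widetilde\M-\M^*)=n\E_n[\phi\nu^\top]-\lambda\M^*.
\]
For all $u$ and all unit $v$, part (i) gives
\[
|u^\top\Lambda(\widetilde\M-\M^*)v|\le\big(5\sigma_w\sqrt{r+\dW+t}+\sqrt\lambda\,m\big)\|\Lambda^{1/2}u\|\le\alpha_3\|\Lambda^{1/2}u\|.
\]
This says that $\M^*\in\mathcal C^M$.

For $\M\in\mathcal C^M$, put $D=(\M-\M^*)/\sigma_w$, so that $\|\Lambda^{1/2}D\|\le2\tau$. Choose an orthonormal basis $v_1,\dots,v_k$ of $D^\top F$, where $k\le r$, and put $u_l=Dv_l$. Then $\|D^\top\phi\|^2=\sum_l(u_l^\top\phi)^2$ almost surely. Also $\|\Lambda^{1/2}u_l\|\le2\tau$, so $\|u_l\|\le B$ and $\|u_l^\top\phi\|_n^2\le4\tau^2/n$. By part (ii),
\[
\|\Delta^{\M}\|_2^2\le\sum_{l=1}^k\E\min\{1,(u_l^\top\phi)^2\}\le\frac rn\big\{8\tau^2+2r\log(1+2nB)+2t+6\big\}.
\]
Since $\tau^2\ge25(1+t)\ge2t+6$, the lemma follows. \qed

\end{document}
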